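# Ads for Every Audience: U-Shaped Schedules Dominate All Others

Claude

*Autonomous unpublished manuscript*

## Abstract

Darmasubramanian, Pareek, Khan and Agarwal (2025) determined when to show ads to one user whose fatigue decays at a known exponential rate. In practice the rate is unknown, and one schedule often serves many users who forget at different speeds. We ask what can be said about all of these users at once.

Call a schedule *U-shaped* if it is symmetric and its gaps never shrink from the ends of the session towards the middle. Our main result is that for every schedule that is not U-shaped, a single U-shaped schedule is strictly better for every decay rate.

We derive this from a structure theorem that holds for every mixture of rates, every number of ads and every common ad length. The optimum opens and closes with a run of back-to-back ads. The gaps in between increase strictly towards the middle, unless all users have the same rate. We also show that longer memory moves ads towards the nearer end, and we give an approximation scheme whose running time is polylogarithmic in the number of ads.

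Power-law forgetting turns the problem into Riesz energy minimization on an interval. For every exponent greater than $-1$ and every number of points, we obtain that the gaps increase strictly towards the middle and that each point is monotone in the exponent.

## 1 Introduction

Ads shown close together tire their viewer, and this fatigue fades with time. Building on the behavioral models of [CHRH22], Darmasubramanian, Pareek, Khan and Agarwal [DPKA25] reduce the timing of $n+1$ ads in $[0,T]$ to minimizing

$$L_\delta(t)=\sum_{i<j}\delta^{\,t_j-t_i},$$

where $\delta\in(0,1)$ measures how long the user remembers an ad. Their optimum puts some ads at $0$, equally many at $T$, and spaces the others evenly. One of their aims is to explain why experiments favor the ends of a session over its middle, and to learn how general this effect is.

Their solution needs one known value of $\delta$, but the estimates they collect range from $0.7$ to $0.99$. A live stream shows the same ads to all its viewers. Moreover, measured forgetting often follows a power law [WE91], which is a mixture of exponentials [MC11]. This raises two questions.

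**Question 1.1.** *Is there a rule for ad placement that is valid for all users simultaneously?*

**Question 1.2.** *What does the optimal schedule for a mixed audience look like, and how quickly can we find it?*

We answer Question 1.1 in Theorem 4.7:

> *If a schedule $u$ is not U-shaped, then there is a U-shaped schedule $t$ with $L_\delta(t)<L_\delta(u)$ for every $\delta\in(0,1)$.*

An advertiser should therefore use a U-shaped schedule whether the goal is average reward, the reward of the worst-off user, or regret against an unknown $\delta$.

For Question 1.2, Theorem 4.6 gives the shape of the optimum. Back-to-back ads occur only at the two ends. If the audience contains two different values of $\delta$, the remaining gaps increase *strictly* towards the middle. The even spacing of [DPKA25] is thus special to identical users, while the preference for the ends is universal. Theorem 6.1 describes how each ad moves when the audience changes. Theorem 5.2 uses the shape to reduce the problem to $O(\epsilon^{-1}\log n)$ variables, at a cost of a factor $1+\epsilon$.

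The recursion behind the closed form of [DPKA25] is not available for mixtures. Our proof rests on three other facts.

1. In a U-shaped schedule, a threshold on $\delta$ separates the users who want a given ad earlier from those who want it later.
2. The derivatives of $L_\delta$ at three evenly spaced ads satisfy a linear identity whose coefficient is monotone in $\delta$.
3. Together these prevent two neighboring gaps from changing order as $T$ grows, so the U-shape persists from the shortest horizon to every horizon.

### 1.1 Related Work

**Ad scheduling.** The closest work is [DPKA25], from which we take the model. It treats a single $\delta$, proves uniqueness by convexity, and shows that the first interior ad moves earlier as $\delta$ increases. It covers ads of positive length when the non-overlap constraint is inactive. We allow this constraint to bind.

**Optimal execution.** A version with divisible mass describes trading under transient price impact [GSS12]. Answering a question of Gatheral, Schied and Strehle [SS18] proved that the optimal density is convex, and indeed symmetrically totally monotone, for completely monotone kernels. This is the continuous counterpart of Theorem 4.6. Their optimality condition is a linear integral equation, and their theorem does not compare individual gaps among finitely many points.

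**Repelling particles.** For the logarithmic kernel, the optimal points are zeros of classical polynomials, and Sturm's convexity theorem orders their gaps [Sze75, Chapter VI]. For other Riesz kernels, earlier work gives limiting distributions and separation bounds [MMRS04, HRSV18]. Hall, Hudson and van Meurs [HHvM16] analyze the layers near the endpoints as $n\to\infty$ and compute spacing profiles numerically. On the whole line, the question is whether every equilibrium is evenly spaced [GK17, Fer26]. We know of no earlier proof that the gaps on an interval are monotone for every $n$, apart from the logarithmic and exponential cases.

**Techniques.** Counting sign changes of a Laplace transform is classical [Kar68]. Passing from weighted optima to dominance follows Wald's complete class argument [Wal50]. Our algorithm adapts Birgé's geometric partition for monotone densities [Bir87]. Theorem 6.1 is analogous to Markov's theorem on zeros of orthogonal polynomials [Sze75], and its proof uses an extremal-displacement argument like one in [GK17].

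### 1.2 Organization

Section 2 defines the problem and Section 3 states the algorithm. Section 4 proves the structure and dominance theorems, which Section 5 uses to analyze the algorithm. Section 6 derives further consequences. Section 7 gives two examples that mark the limits of the results, and Section 8 concludes.

## 2 Problem Description

Fix $n\ge2$, an ad length $s\ge0$ and a horizon $T>ns$. A *schedule* is a vector of start times $t=(t_0,\dots,t_n)$ with

$$t_0=0,\qquad t_n=T,\qquad g_k:=t_k-t_{k-1}\ge s\quad(1\le k\le n).$$

Fixing the first and last ad loses nothing, since moving them outwards only reduces fatigue. A schedule is *U-shaped* if

$$g_k=g_{n+1-k}\ \text{ for all }k,\qquad g_k\le g_{k+1}\ \text{ for }1\le k<n/2.$$

The name refers to the ad frequency $1/g_k$. Throughout, $c=\lceil n/2\rceil$.

A user's reward is $\sum_iB(i)-\gamma L_\delta(t)$, where $B$ does not depend on the timing and $\gamma>0$. Each user may have their own $B$, $\gamma$ and $\delta$. Summing over users leads to the loss

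$$L(t)=\sum_{i<j}K(t_j-t_i),$$

with $K(r)=\sum_l w_l\delta_l^{\,r}$ and weights $w_l>0$.

More generally, we call $K:(0,\infty)\to\mathbb R$ a *forgetting curve* if

$$F(r):=-K'(r)=\int_{(0,\infty)}e^{-\lambda r}\,\nu(d\lambda)<\infty\qquad(r>0)$$

for a nonzero positive measure $\nu$, which we call the *audience*. A user with parameter $\delta$ has rate $\lambda=\ln(1/\delta)$. The audience is *homogeneous* if $\nu$ is a point mass, and *mixed* otherwise. By Bernstein's theorem, every nonconstant completely monotone function is a forgetting curve. Examples are $(1+r)^{-\sigma}$ for $\sigma>0$ and $e^{-r^q}$ for $0<q\le1$.

We define $K(0)$ and $F(0)$ as limits, which may be $+\infty$. The function $J:=K''$ is positive and decreasing, and $F(r)=\int_r^\infty J$.

## 3 Near-Optimal Algorithm for Mixed Audiences

Suppose there are $m$ user types $(w_l,\delta_l)$. The objective $\Phi$ may be either $\sum_lw_lL_{\delta_l}$ or $\max_lw_lL_{\delta_l}$. Taking $1/w_l=\min L_{\delta_l}$ in the second objective gives the competitive ratio against an unknown type.

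The algorithm divides the ads into blocks and spaces each block evenly. The blocks are short near the two ends and near the middle. They do not depend on the audience.

**Algorithm 1** (near-optimal schedule for a mixed audience).

1. **Input:** $n,T,s$, the types $(w_l,\delta_l)$, and $\epsilon\in(0,1]$. Set $\eta=\epsilon/5$.
2. Define $y_1=1$ and $y_{i+1}=\lfloor(1+\eta)y_i\rfloor+1$. Let $Y$ be the set of terms that are at most $c$.
3. Let $Z$ contain $\lfloor n/2\rfloor$, the numbers $y-1$ and $c-y$ for $y\in Y$, and the mirror image $n-z$ of each of these. Write $Z=\{0=z_0<\dots<z_d=n\}$.
4. For a probability vector $x\in\mathbb R^d$, let $t(x)$ be the schedule with $g_k=s+(T-ns)x_b/(z_b-z_{b-1})$ for $z_{b-1}<k\le z_b$.
5. Minimize $\ln\Phi(t(x))$ to additive error $\eta$ by the ellipsoid method, and **return** $(Z,x)$.

There are $d=O(\epsilon^{-1}\log n)$ blocks. So few suffice because the optimal gaps are monotone on each half, which we prove next.

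## 4 Analysis of the Optimal Schedule

Section 4.1 records the optimality conditions. Sections 4.2 and 4.3 study schedules that are already U-shaped. Section 4.4 shows that the optimum is one of them, and Section 4.5 deduces dominance.

### 4.1 Open Gaps Have Maximal Pressure

Define the *pressure* of gap $k$ by

$$P_k=\sum_{i<k\le j}F(t_j-t_i)=-\frac{\partial L}{\partial g_k},$$

and set $P_0=P_{n+1}=0$ and $P^*=\max_kP_k$. When the pressures are finite, put

$$\phi_k:=P_{k+1}-P_k=\sum_{j>k}F(t_j-t_k)-\sum_{j<k}F(t_k-t_j).$$

This is $\partial L/\partial t_k$, so $\phi_k>0$ means that the audience wants ad $k$ earlier. In a symmetric schedule, $\phi_{n-k}=-\phi_k$.

In Lemmas 4.1–4.5 we also allow $T=ns$, provided that $F(s)<\infty$.

**Lemma 4.1.** *The loss $L$ has a unique minimizer. It is symmetric, its pressures are finite, and*

$$g_k>s\ \Longrightarrow\ P_k=P^*.\tag{1}$$

*Proof.* The case $T=ns$ is immediate, so let $T>ns$. The schedules form a compact convex set on which $L$ is lower semicontinuous and not identically infinite. Every term of $L$ is convex, and $\sum_kK(g_k)$ is strictly convex where it is finite. Hence there is a unique minimizer. Reversing time preserves $L$, so the minimizer is symmetric.

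Let $g_k>s$; at least one such $k$ exists. Then $P_k<\infty$. Transferring time from gap $k$ to gap $j$ is feasible and changes $L$ at the one-sided rate $P_k-P_j$. Optimality gives $P_j\le P_k$ for all $j$. ∎

### 4.2 A Threshold Separates the Users

Let $\psi_k(\lambda)$ be the value of $\phi_k$ when $F(r)=e^{-\lambda r}$, so that $\phi_k=\int\psi_k\,d\nu$. For $r>0$, let

$$M_k(r)=\#\{j>k:\ t_j-t_k<r\}-\#\{j<k:\ t_k-t_j<r\}.$$

Since $F(x)=\int_x^\infty J$, we have

$$\phi_k=\int_0^\infty M_k(r)J(r)\,dr,\qquad \psi_k(\lambda)=\lambda\int_0^\infty M_k(r)e^{-\lambda r}\,dr.\tag{2}$$

**Lemma 4.2.** *Let $t$ be U-shaped, let $0\le k<n/2$, and put $\rho=t_{2k+1}-t_k$.*

*(a) $M_k(r)\le0$ for $r\le\rho$, and $M_k(r)\ge1$ for $r>\rho$.*

*(b) There is $\lambda_k\in(0,\infty]$ such that $\psi_k(\lambda)$ has the sign of $\lambda_k-\lambda$.*

*Proof.* (a) For $1\le j\le k$, the index $k+j$ lies between $k+1-j$ and its mirror image $n-k+j$. Hence $g_{k+1-j}\le g_{k+j}$. Summing these inequalities gives

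$$t_k-t_{k-j}\le t_{k+j}-t_k\qquad(1\le j\le k).$$

If $r\le\rho$, every later ad counted in $M_k(r)$ has index $k+j$ with $j\le k$, and then ad $k-j$ is counted too. If $r>\rho$, at least $k+1$ later ads are counted, and there are only $k$ earlier ads.

(b) By (2),

$$\frac{e^{\lambda\rho}}{\lambda}\,\psi_k(\lambda)=\int_0^\infty M_k(r)\,e^{-\lambda(r-\rho)}\,dr.$$

By (a), the integrand is nonincreasing in $\lambda$ for $r\le\rho$ and strictly decreasing for $r>\rho$. So the left side is strictly decreasing. It is positive for small $\lambda$, because $\psi_k(0+)=n-2k>0$. ∎

### 4.3 A Mixed Audience Breaks Ties

Call an index $k$ with $1\le k<n/2$ *stalled* if

$$g_k=g_{k+1}\qquad\text{and}\qquad\phi_k\le\min(0,\phi_{k-1}).$$

The next lemma is the central step of the proof.

**Lemma 4.3.** *Let the audience be mixed, and let $t$ be U-shaped with finite pressures. If $k$ is stalled, then $\phi_{k+1}<\phi_k$.*

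*Proof.* Put $h=g_k=g_{k+1}$. If $h=0$, then $\phi_k-\phi_{k+1}=2F(0)>0$. So let $h>0$. We claim that

$$\psi_{k-1}(\lambda)+\psi_{k+1}(\lambda)=2\cosh(\lambda h)\,\psi_k(\lambda).\tag{3}$$

Consider an ad other than $k-1,k,k+1$, at distance $x$ from ad $k$. It comes before all three or after all three, and its distances from the outer two are $x-h$ and $x+h$. Its contributions therefore satisfy (3). The interactions among the three ads contribute $e^{-\lambda h}+e^{-2\lambda h}$ to $\psi_{k-1}$, the negative of this to $\psi_{k+1}$, and zero to $\psi_k$. This proves (3).

Since $\phi_k\le0$, the threshold $\lambda_k$ of Lemma 4.2 is finite. Integrating (3) gives

$$\phi_{k-1}+\phi_{k+1}-2\cosh(\lambda_kh)\,\phi_k=2\int\big(\cosh(\lambda h)-\cosh(\lambda_kh)\big)\,\psi_k(\lambda)\,\nu(d\lambda).$$

The integrand is negative for every $\lambda\ne\lambda_k$ and zero at $\lambda_k$. As $\nu$ is not a point mass, the integral is negative. Using $\phi_k\le0$ and then $\phi_k\le\phi_{k-1}$, we get

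$$\phi_{k+1}<2\cosh(\lambda_kh)\,\phi_k-\phi_{k-1}\le2\phi_k-\phi_{k-1}\le\phi_k.\qquad∎$$

**Lemma 4.4.** *Let the audience be mixed, and suppose that the optimal schedule is U-shaped. Then:*

*(a) if $1\le k<n/2$ and $P_k=P^*$, then $g_k<g_{k+1}$;*

*(b) $\phi_k\ge0$ for $0\le k<n/2$.*

*Proof.* We first show that no index is stalled. Otherwise, let $k$ be the largest stalled index. Lemma 4.3 gives $\phi_{k+1}<\phi_k\le0$.

By symmetry, $n=2k+1$ would give $\phi_{k+1}=-\phi_k\ge0$, and $n=2k+2$ would give $\phi_{k+1}=0$. Hence $k+1<n/2$. Since $\phi_{k+1}<0$, we have $P_{k+2}<P_{k+1}$, so $g_{k+2}=s$ by (1). The U-shape then forces $g_{k+1}=g_{k+2}$. Thus $k+1$ is stalled, a contradiction.

(a) If $P_k=P^*$, then $\phi_k\le0\le\phi_{k-1}$. Since $k$ is not stalled, $g_k\neq g_{k+1}$.

(b) Suppose that $k<n/2$ is the first index with $\phi_k<0$. Then $k\ge1$, because $\phi_0>0$. By (1), $g_{k+1}=s$, and so $g_k=s$. This makes $k$ stalled, a contradiction. ∎

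### 4.4 The U-Shape Persists as the Horizon Grows

We use a standard consequence of compactness: if a jointly continuous family of functions on a fixed compact set has unique minimizers, then the minimizer is continuous in the parameter.

**Lemma 4.5.** *For every audience, the optimal schedule is U-shaped and satisfies $\phi_k\ge0$ for $0\le k<n/2$.*

*Proof.* First let the audience be mixed, with $F(s)<\infty$. Write the gaps as $g_k=s+(T-ns)x_k$, with $x$ in the probability simplex. The optimal gaps are then continuous in $T$ for $T>ns$, and they tend to $s$ as $T\downarrow ns$. So the optimal gaps and their pressures are continuous on $[ns,\infty)$.

Let $S\subseteq[ns,\infty)$ be the set of horizons whose optimum is U-shaped. It is closed and contains $ns$. To see that it is relatively open, take $T_0\in S$ and $1\le k<n/2$. There are two cases at $T_0$.

- If $P_k<P^*$, the same holds near $T_0$. There, (1) gives $g_k=s\le g_{k+1}$.
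- If $P_k=P^*$, then $g_k<g_{k+1}$ by Lemma 4.4(a). This also holds near $T_0$.

The optimum is always symmetric, so $S$ is relatively open. Hence $S=[ns,\infty)$, and Lemma 4.4(b) gives $\phi_k\ge0$.

Next let $F(s)=\infty$, so that $s=0$ and the audience is mixed. The optimum has finite pressures, so all its gaps are positive. It is therefore also optimal for a small positive ad length, and the first case applies.

Finally, let the audience be homogeneous. Add a second user type of weight $\theta$ and let $\theta\downarrow0$. The optima converge, and both conclusions pass to the limit. ∎

We can now describe the optimum. Let $a$ be the first index with $g_a>s$. By Lemma 4.5, the first $a$ ads run back to back, as do the last $a$, and all other gaps exceed $s$. We call ads $a,\dots,n-a$ the *mid-rolls*.

**Theorem 4.6 (structure).** *For every forgetting curve, every $n\ge2$, every $s\ge0$ and every $T>ns$, the optimal schedule is U-shaped. Moreover:*

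*(a) if the audience is mixed, then $g_a<g_{a+1}<\dots<g_c$;*

*(b) if the audience is homogeneous, then $g_{a+1}=\dots=g_{n-a}$.*

*In particular, when there are at least four mid-rolls, they are evenly spaced if and only if the audience is homogeneous.*

*Proof.* Part (a) follows from Lemma 4.5, (1) and Lemma 4.4(a).

Part (b) is due to [DPKA25] when $s=0$. For general $s$, normalize $F(r)=\delta^r$ and put

$$\alpha_k=\sum_{j<k}\delta^{t_k-t_j},\qquad\beta_k=\sum_{j>k}\delta^{t_j-t_k}.$$

Then $P_k=\alpha_k(1+\beta_k)$ and $\phi_k=\beta_k-\alpha_k$. At a mid-roll, (1) gives $P_k=P_{k+1}=P^*$, so $\alpha_k(1+\alpha_k)=P^*$. Thus $\alpha_k$ has the same value at all mid-rolls. Since $\alpha_{k+1}=\delta^{g_{k+1}}(1+\alpha_k)$, the gaps between mid-rolls are equal.

With four or more mid-rolls we have $a+2\le c$, which gives the last statement. ∎

### 4.5 U-Shaped Schedules Dominate

Theorem 4.6 holds for all weights. This lets us improve a schedule for all users together.

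**Theorem 4.7 (dominance).** *If a schedule $u$ is not U-shaped, then there is a U-shaped schedule $t$, with the same $n$, $s$ and $T$, such that $L_\delta(t)<L_\delta(u)$ for every $\delta\in(0,1)$.*

*Proof.* We first prove the weak inequality for an arbitrary schedule $u$. Let $\delta_1,\delta_2,\dots$ be dense in $(0,1)$. For a probability vector $w\in\mathbb R^m$, put

$$f(t,w)=\sum_{l\le m}w_l\big(L_{\delta_l}(t)-L_{\delta_l}(u)\big).$$

This function is continuous, convex in $t$ and linear in $w$, and both domains are compact and convex. By the minimax theorem it has a saddle point $(t^{(m)},w^{(m)})$.

The schedule $t^{(m)}$ is optimal for the weights $w^{(m)}$, so it is U-shaped by Theorem 4.6. For every $w$,

$$f(t^{(m)},w)\le f(t^{(m)},w^{(m)})\le f(u,w^{(m)})=0.$$

Hence $L_{\delta_l}(t^{(m)})\le L_{\delta_l}(u)$ for all $l\le m$. Any limit point $t'$ of the schedules $t^{(m)}$ is U-shaped. By continuity in $\delta$, it satisfies $L_\delta(t')\le L_\delta(u)$ for every $\delta$.

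If $u$ is not U-shaped, then $t'\ne u$. By strict convexity, the midpoint $u'=(u+t')/2$ has $L_\delta(u')<L_\delta(u)$ for every $\delta$. Applying the weak inequality to $u'$ gives the required $t$. ∎

## 5 Analysis of the Algorithm

We first show that evening out the blocks of a U-shaped schedule costs little for any user.

**Lemma 5.1.** *Let $t$ be U-shaped. Let $\hat t$ agree with $t$ on $Z$ and be evenly spaced between consecutive elements of $Z$. Then $\hat t$ is a schedule, and $L_\delta(\hat t)\le(1+\eta)^2L_\delta(t)$ for every $\delta\in(0,1)$.*

*Proof.* The gaps of $\hat t$ are averages of gaps of $t$, so $\hat t$ is a schedule. It is symmetric because $Z$ is. By the construction of $Y$,

$$\text{for each }1\le p\le c\text{ there is }y\in Y\text{ with }y\le p\le(1+\eta)y.\tag{4}$$

Call a pair $i<j$ *close* in $t$ if $t_j-t_i\le r$, and let $N_t(r)$ be the number of close pairs. With $\lambda=\ln(1/\delta)$,

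$$L_\delta(t)=\lambda\int_0^\infty N_t(r)e^{-\lambda r}\,dr.$$

It therefore suffices to prove $N_{\hat t}(r)\le(1+\eta)^2N_t(r)$ for each $r$. We count two kinds of pairs separately.

*Pairs within one half.* By symmetry we consider only $j\le n/2$. On $\{0,\dots,\lfloor n/2\rfloor\}$, both $t$ and $\hat t$ are convex sequences, and $\hat t\ge t$. Fix a lag $k$. Let $(i,i+k)$ be the last pair of this lag in the half that is close in $\hat t$, if there is one. Apply (4) to $p=i+1$ and put $z=y-1\in Z$. For every $i'\le z$,

$$t_{i'+k}-t_{i'}\le t_{z+k}-t_z\le\hat t_{z+k}-\hat t_z\le\hat t_{i+k}-\hat t_i\le r.$$

So $t$ has at least $y$ close pairs of this lag, while $\hat t$ has at most $i+1\le(1+\eta)y$.

*Pairs across the middle.* These are the pairs $(c-p,\ n-c+q)$ with $1\le p,q\le c$. Their distance in $t$ is $e_p+e_q$, where $e_p=T/2-t_{c-p}$. Define $\hat e_p$ in the same way. Both sequences are nondecreasing, and they agree on $Y$. By (4), for every real $x$,

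$$\#\{p:\hat e_p\le x\}\le(1+\eta)\,\#\{p:e_p\le x\}.$$

Applying this once in $p$ and once in $q$ gives the factor $(1+\eta)^2$. ∎

We count arithmetic operations, comparisons, exponentials and logarithms on real numbers at unit cost. Let $\Lambda=T\max_l\ln(1/\delta_l)$.

**Theorem 5.2.** *For either objective $\Phi$, Algorithm 1 returns a description of a schedule $t$ with $\Phi(t)\le(1+\epsilon)\min\Phi$. It uses $m\cdot\mathrm{poly}(1/\epsilon,\log n,\log(2+\Lambda))$ operations.*

*Proof.* By Theorem 4.7, a U-shaped schedule minimizes $\Phi$. By Lemma 5.1, some $t(x)$ is within a factor $(1+\eta)^2$ of it. The output is therefore within a factor $(1+\eta)^2e^\eta\le1+\epsilon$ of the optimum.

The logarithm of a positive combination of exponentials of affine functions is convex, and so is a maximum of such functions. Hence $\ln\Phi(t(x))$ is convex in $x$. All distances lie in $[0,T]$, so its values vary by at most $\Lambda$. On a simplex, the ellipsoid method minimizes such a function to additive error $\eta$ with $O(d^2\log(2+d\Lambda/\eta))$ evaluations of the function and a subgradient. Each step needs $\mathrm{poly}(d)$ further operations [Bub15, Section 2.2].

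To evaluate $L_\delta$, start from $\alpha_0=S_0=0$ and use

$$\alpha_k=\delta^{g_k}(1+\alpha_{k-1}),\qquad S_k=S_{k-1}+\alpha_k,\qquad L_\delta=S_n.$$

Within a block, each step applies the same $3\times3$ matrix to $(1,\alpha,S)$. Repeated squaring evaluates $L_\delta$ in $O(d\log n)$ operations. Differentiating this computation gives the gradient in $O(d^2\log n)$ operations. We do this once per type. ∎

## 6 Implications

### 6.1 Longer Memory Moves Ads Outwards

Say that a forgetting curve $\tilde K$ has *longer memory* than $K$ if $\tilde J/J$ is nondecreasing. For homogeneous audiences this means $\tilde\delta\ge\delta$.

**Theorem 6.1.** *Suppose that $\tilde K$ has longer memory than $K$, and let $\tilde t$ and $t$ be their optimal schedules. Then $\tilde t_k\le t_k$ for every $k<n/2$. If $\tilde J/J$ is strictly increasing, the inequality is strict whenever $k<n/2$ is a mid-roll of $t$.*

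*Proof.* The pressures of $t$ under $\tilde K$ are finite. Indeed, if $t$ has a zero gap then $F(0)<\infty$, and since $\tilde J/J$ is bounded near zero, also $\tilde F(0)<\infty$.

We first show that $\tilde\phi_k(t)\ge0$ for $k<n/2$, with strict inequality if $\tilde J/J$ is strictly increasing. Let $\rho$ be as in Lemma 4.2. If $\rho=0$, then $M_k\ge1$ and (2) gives the claim. Otherwise put $\kappa=\tilde J(\rho)/J(\rho)$. Then

$$\tilde\phi_k(t)=\kappa\,\phi_k(t)+\int_0^\infty M_k(r)\big(\tilde J(r)-\kappa J(r)\big)\,dr.$$

The first term is nonnegative by Lemma 4.5. The integrand is nonnegative by Lemma 4.2(a), and in the strict case it is positive for $r>\rho$. This proves the claim.

Now let $v=\tilde t-t$, so that $v_{n-j}=-v_j$. Let $V=\max_{j<n/2}v_j\ge v_0=0$, and let $k<n/2$ be any index with $v_k=V$. Integrating along the segment $t^\theta=t+\theta v$ gives

$$\tilde\phi_k(\tilde t)-\tilde\phi_k(t)=\sum_{j\ne k}b_j\,(V-v_j),\qquad b_j=\int_0^1\tilde J\big(|t^\theta_j-t^\theta_k|\big)\,d\theta.$$

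A term with $v_j=V$ is read as zero. For $j\ge n/2$, the coefficient $b_j$ is finite and positive, because $t^\theta_k<T/2$.

For $j<n/2$ with $j\ne k$, ad $j$ is at least as close to ad $k$ as ad $n-j$ is. Hence $b_j\ge b_{n-j}$, and

$$b_j(V-v_j)+b_{n-j}(V+v_j)\ge2b_{n-j}V\ge0.$$

The middle ad, if there is one, also contributes a nonnegative term. The remaining index is $n-k$, so

$$\tilde\phi_k(\tilde t)\ge\tilde\phi_k(t)+2b_{n-k}V.\tag{5}$$

If $k\ge1$ and the left side of (5) is positive, then (1) gives $\tilde g_k=s$. The U-shape then gives $\tilde t_k=ks\le t_k$. This rules out $V>0$.

In the strict case, the left side of (5) is positive for every $k<n/2$ with $v_k=0$. For such $k$ we get $t_k=\tilde t_k=ks$, so $k$ is not a mid-roll. ∎

As a result, the single-user solutions bound every ad of a mixed audience. Let $t(\delta)$ be the optimum for one user, which [DPKA25] computes when $s=0$.

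**Corollary 6.2.** *If every user has $\delta\in[\delta_-,\delta_+]$, then $t_k(\delta_+)\le t_k\le t_k(\delta_-)$ for all $k<n/2$.*

*Proof.* Since $J$ is a mixture of the functions $\delta^r$, the ratio $J(r)/\delta_-^r$ is nondecreasing and $J(r)/\delta_+^r$ is nonincreasing. Apply Theorem 6.1 twice. ∎

### 6.2 Power Laws and Riesz Energy

Let $s=0$. For $\sigma>-1$, take $K(r)=r^{-\sigma}/\sigma$, or $K(r)=-\ln r$ when $\sigma=0$. The optimal schedule is then the minimal Riesz $\sigma$-energy configuration of $n+1$ points in $[0,T]$. The case $\sigma=1$ describes equal electric charges on a needle.

For $\sigma\ge0$, the empirical distributions of these points are known to converge as $n\to\infty$. The limit has density proportional to $(x(T-x))^{(\sigma-1)/2}$ for $0\le\sigma<1$, and it is uniform for $\sigma\ge1$ [MMRS04, HRSV18]. Let $Q_\sigma$ be the quantile function of the limit.

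**Corollary 6.3.** *The minimal Riesz energy points satisfy the following.*

*(a) For every $n$ and every $\sigma>-1$, we have $g_1<g_2<\dots<g_c$.*

*(b) For $0<k<n/2$, the point $t_k$ is strictly increasing in $\sigma\in(-1,\infty)$.*

*(c) If $\sigma\ge0$, $n\to\infty$ and $k/n\to x\in(0,1/2)$, then $ng_k\to Q_\sigma'(x)$.*

*Proof.* Here $F(r)=r^{-\sigma-1}$, which corresponds to the mixed audience $\nu(d\lambda)=\lambda^\sigma d\lambda/\Gamma(\sigma+1)$. Since $F(0)=\infty$, we have $a=1$. Theorem 4.6 gives (a). Since $J(r)=(\sigma+1)r^{-\sigma-2}$, Theorem 6.1 gives (b).

For (c), fix a small $h>0$. By (a), $g_k$ lies between the averages of the $\lfloor hn\rfloor$ gaps before it and after it. Multiplied by $n$, these averages converge to

$$\frac{Q_\sigma(x)-Q_\sigma(x-h)}h\qquad\text{and}\qquad\frac{Q_\sigma(x+h)-Q_\sigma(x)}h.$$

Now let $h\downarrow0$. ∎

## 7 Examples

### 7.1 Convex Fatigue Is Not Enough

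Take $K(r)=\frac12\max(11-r,0)^2$, with $n=5$, $s=0$ and $T=20$. This function is convex and nonincreasing, but it is not a mixture of exponentials. At $t=(0,3,8,12,17,20)$,

$$\phi_1=(6+2)-8=0,\qquad\phi_2=(7+2)-(6+3)=0.$$

By symmetry and convexity, $t$ is optimal. It is the only optimum, because $L$ is strictly convex near it. Its gaps are $3,5,4,5,3$, so it is not U-shaped.

### 7.2 Optimal Schedules Fill an Open Set

The single-user optima form a one-parameter family. The next result shows that the dominating class in Theorem 4.7 cannot be replaced by one of lower dimension.

**Lemma 7.1.** *Let $s=0$ and $n\ge3$. The schedules that are optimal for some finite audience contain a nonempty open subset of the symmetric schedules.*

*Proof.* Let $t$ be optimal for $K(r)=1/r$, and put $\Psi(\lambda)=(\psi_k(\lambda))_{1\le k<n/2}$. The fastest-decaying term of $\psi_k$ is $e^{-\lambda(T-t_k)}$. These terms are distinct, so the coordinates of $\Psi$ are linearly independent functions.

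All gaps of $t$ are positive, so (1) gives $\int_0^\infty\Psi(\lambda)\,\lambda\,d\lambda=0$. Hence every nonzero linear functional takes both signs on the range of $\Psi$. It follows that $0$ is interior to the convex hull of finitely many values of $\Psi$.

This remains true, with the same finitely many rates, for every symmetric schedule near $t$. For each such schedule, some finite audience therefore has $\phi_k=0$ for all $0<k<n$. By convexity, the schedule is optimal for that audience. ∎

Each of these schedules is the unique optimum for its audience, so no other schedule is at least as good for every $\delta$.

## 8 Conclusion

In the fatigue model of [DPKA25], a good schedule is symmetric and thins out towards the middle, whatever is known about the users. Even spacing of the mid-rolls is the boundary case in which all users forget at the same rate. This shape also yields a fast approximation scheme, and it orders the gaps of minimal Riesz energy points.

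### 8.1 Limitations/Extensions

**Time-dependent rewards.** We assume identical ads and users who stay for the whole session. Early departures and seasonal effects break the symmetry used in Lemmas 4.2 and 4.4.

**Higher accuracy.** Algorithm 1 is polynomial in $1/\epsilon$, whereas the single-user algorithm of [DPKA25] attains exponentially small error. Our results are theoretical, and we have not tested the algorithm on data.

**Undominated schedules.** Theorem 4.7 gives a necessary condition for a schedule to be undominated. We do not determine exactly which U-shaped schedules are undominated.

## References

[Bir87] L. Birgé. On the risk of histograms for estimating decreasing densities. *Annals of Statistics*, 15:1013–1022, 1987.

[Bub15] S. Bubeck. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 8:231–357, 2015.

[CHRH22] M. Curmei, A. A. Haupt, B. Recht, and D. Hadfield-Menell. Towards psychologically-grounded dynamic preference models. In *ACM RecSys*, pages 35–48, 2022.

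[DPKA25] K. G. Darmasubramanian, A. Pareek, A. Khan, and A. Agarwal. Ads that stick: Near-optimal ad optimization through psychological behavior models. arXiv:2509.20304, 2025.

[Fer26] A. Ferudun. Equilibria of inverse-square repulsion on the line are arithmetic progressions. arXiv:2610.06944, 2026.

[GK17] A. Georgakopoulos and M. N. Kolountzakis. On particles in equilibrium on the real line. *Proceedings of the AMS*, 145:3501–3511, 2017.

[GSS12] J. Gatheral, A. Schied, and A. Slynko. Transient linear price impact and Fredholm integral equations. *Mathematical Finance*, 22:445–474, 2012.

[HHvM16] C. L. Hall, T. Hudson, and P. van Meurs. Asymptotic analysis of boundary layers in a repulsive particle system. arXiv:1609.03236, 2016.

[HRSV18] D. P. Hardin, A. Reznikov, E. B. Saff, and A. Volberg. Local properties of Riesz minimal energy configurations and equilibrium measures. arXiv:1707.03926, version of 2018.

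[Kar68] S. Karlin. *Total Positivity*. Stanford University Press, 1968.

[MC11] J. M. J. Murre and A. G. Chessa. Power laws from individual differences in learning and forgetting: Mathematical analyses. *Psychonomic Bulletin & Review*, 18:592–597, 2011.

[MMRS04] A. Martínez-Finkelshtein, V. Maymeskul, E. A. Rakhmanov, and E. B. Saff. Asymptotics for minimal discrete Riesz energy on curves in $\mathbb R^d$. *Canadian Journal of Mathematics*, 56:529–552, 2004.

[SS18] A. Schied and E. Strehle. On the minimizers of energy forms with completely monotone kernel. arXiv:1706.04844, version of 2018.

[Sze75] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, 4th edition, 1975.

[Wal50] A. Wald. *Statistical Decision Functions*. Wiley, 1950.

[WE91] J. T. Wixted and E. B. Ebbesen. On the form of forgetting. *Psychological Science*, 2:409–415, 1991.
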